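# Simultaneous and nearly simultaneous defaults in a stochastic control problem with multiple random terminal times

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider $n$ controlled one-dimensional diffusions with independent noises and volatilities at least $1$. Each defaults when it hits a fixed barrier, and we ask how close together the controller can bring the default times. For continuous $\Phi$ with $\Phi(s)/s^2$ nondecreasing, the condition $\int_0^T\Phi(\sigma)\,dt<\infty$ excludes simultaneous defaults if and only if $\int^\infty s^{-2}\log\Phi(s)\,ds=\infty$. For volatilities in $[1,r]$ and bounded drifts, the largest probability of two defaults within time $\varepsilon$ of each other, before a fixed horizon, has exact order $\varepsilon^{\pi/(2\arctan r)-1}$. For $k$ defaults, the lower and upper exponents both equal $k\beta-\delta+o(1)$ as $k\to\infty$, where $\beta$ and $\delta$ are determined by an ordinary differential equation. For two driftless nodes with volatilities in $[1,r]$ and no horizon, a rank-based policy is optimal for all $\varepsilon$ at once, and we compute the optimal law.

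**AMS classification:** 93E20, 60G44, 60J60, 35J60, 91G40.

**Keywords:** stochastic optimal control, multiple default times, volatility control, rank-based diffusions, anomalous exponents.

## 1 Introduction

Control problems with several defaults are usually solved backward, one default at a time. In the reduced-form approach, see e.g. [12], the default times are assumed to have a joint conditional density, so two of them never coincide. In the structural approach a default is the first passage of a state variable through a barrier. The joint law of the default times is then produced by the control and cannot be prescribed.

Cordoni and Di Persio [5] formulate the structural problem for $n$ nodes. Each node has its own Brownian motion, and a square-integrable control enters both its drift and its volatility. Their backward scheme removes one node at each default, so it presupposes that the default times are distinct. This raises the question studied here: *how close together can the controller bring the defaults?* The question also has a financial meaning, since the probability that two large banks fail within a short window has been proposed as a measure of systemic risk [11].

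For independent Brownian motions there are no ties, and $k$ defaults fall within a window of length $\varepsilon$ with probability of order $\varepsilon^{k-1}$. Volatility control changes both facts. We assume throughout that the noises are independent, the barriers are fixed and the volatilities are at least $1$.

First, in the admissible class of [5], the controller can make all nodes default at the same instant with probability arbitrarily close to one. No $L^p$ condition on the volatilities with $p<\infty$ prevents this, whereas exponential integrability does. Theorem 2.3 locates the threshold.

Second, we solve the problem for two driftless nodes with volatilities in $[1,r]$. Giving the high volatility to the node farther from default, and the low one to the other, stochastically minimizes the gap between the default times. The opposite policy maximizes it. Both laws are explicit (Theorem 3.1).

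Third, we treat $n$ nodes with bounded drifts, volatilities in $[1,r]$ and a finite horizon (Theorem 4.1). For pairs we obtain the exact order of the largest probability of a cluster. For $k$ defaults we determine the exponent to within $1$ for every $k$, and to within $o(1)$ as $k\to\infty$. For fixed $k\ge3$ we do not prove that the lower and upper exponents coincide.

To our knowledge these results are new. The closest earlier work is the following.

- For constant coefficients, the joint law of two first passage times is classical [10]. Recent work on the control of absorbed particles [4] concerns control of the drift.
- Anomalous exponents for volatility control at a fixed time appear in [17, 13, 2, 3]. Our $\beta$ is a half-line exponent of this kind.
- Armstrong, Sirakov and Smart [1] prove that homogeneous, uniformly elliptic Bellman–Isaacs equations have singular homogeneous solutions in smooth cones. They characterize the exponent implicitly. We compute the corresponding exponent for our operator in the quadrant, and find two terms of its expansion in high-dimensional orthants.
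- Our two-node policies are rank-based diffusions. These are studied in [8, 9] without an optimization problem, and our barrier $\Psi$ is of the type used by Varadhan and Williams [19] for reflected Brownian motion in a wedge.
- The integral condition in Theorem 2.3 has the same form as the sharp Orlicz condition for mappings of finite distortion [15].

Section 2 introduces the setting and proves the criterion for ties. Section 3 solves the two-node problem, and Section 4 treats clusters.

## 2 The general setting

Fix $n\ge2$, $T<\infty$ and $x\in(0,\infty)^n$.

**Assumptions 2.1.** A *system* consists of a filtered probability space satisfying the usual conditions, an $n$-dimensional Brownian motion $W$, and progressively measurable processes $\mu^i$ and $\sigma^i\ge1$ with locally square-integrable paths.

The states and the default times are
$$X^i(t)=x_i+\int_0^t\mu^i\,ds+\int_0^t\sigma^i\,dW^i,\qquad \tau^i=\inf\{t:X^i(t)=0\}.$$
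For $r\geq 1$ and $K\geq 0$, we denote by $\mathcal S(r,K)$ the class of systems with $\sigma^i\le r$ and $|\mu^i|\le K$.

**Remark 2.2.** After normalization, this covers the model of [5] whenever its volatilities are bounded away from zero and its barriers do not move at defaults. The coefficients may depend on the set of defaulted nodes, and the continuation of $X^i$ after $\tau^i$ is immaterial. Conversely, all systems constructed below have the dynamics $dX^i=\alpha^i\,dW^i$ allowed in [5], with control set $[1,\infty)$ or $[1,r]$. Those of Sections 3 and 4 are weak solutions.

We use three standard results.

- Orthogonal continuous local martingales with infinite total quadratic variation are time changes of independent Brownian motions (Knight's theorem, [14, Th. 3.4.13]).
- An SDE with bounded Borel coefficients and uniformly nondegenerate diffusion has a weak solution [16, §2.6].
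- For Itô processes with bounded coefficients and uniformly nondegenerate diffusion, Itô's formula holds for functions in $W^{2,\infty}_{loc}$ [16, §2.10].

For a vector $\sigma$ we write $\mathcal A_\sigma=\frac12\sum_i\sigma_i^2\partial_{ii}$. The letters $c,C$ denote positive constants that may change from line to line.

### 2.1 A criterion for simultaneous defaults

**Theorem 2.3.** *Let $\Phi:[1,\infty)\to[1,\infty)$ be continuous, with $\Phi(s)/s^2$ nondecreasing, and set $I=\int_1^\infty s^{-2}\log\Phi(s)\,ds$.*

*(i) Suppose $I=\infty$. If a system satisfies $\int_0^T\Phi(\sigma^i)\,dt<\infty$ a.s. for every $i$, then $\mathbb P(\tau^i=\tau^l\le T)=0$ for $i\ne l$.*

*(ii) Suppose $I<\infty$. For every $\eta>0$ there is a driftless system, adapted to $W$, such that each $\int_0^T\Phi(\sigma^i)\,dt$ is bounded by a deterministic constant and*
$$\mathbb P(\tau^1=\dots=\tau^n<T)\ge1-\eta .$$

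**Remark 2.4.** Taking $\Phi(s)=s^2e^{\sqrt s}$ shows that ties can be produced by a control lying in every $L^p$, $p<\infty$. Taking $\Phi(s)=s^2e^{cs}$ shows that exponential integrability excludes them. In the proof, the nodes have to descend together through infinitely many scales. With volatility $r$ available, the best failure probability at one scale is of order $1/r$.

*Proof.* For large $j$ define $r_j$ by $\Phi(r_j)=4^j$. The number of $j$ with $r_j\le s$ is $\log_4\Phi(s)+O(1)$. Since $1/r_j=\int_{r_j}^\infty s^{-2}ds$, the series $\sum_j1/r_j$ converges if and only if $I<\infty$.

(i) Consider nodes $1$ and $2$. Reset $(\mu^i,\sigma^i)$ to $(0,1)$ at time $T$, or earlier if $\int_0^t\sum_i(|\mu^i|^2+\Phi(\sigma^i))\,ds$ reaches a given large level. By this localization and Girsanov's theorem, we may assume that $\mu=0$ and $\int_0^{T+1}\Phi(\sigma^i)\,dt\le M$ for a constant $M$.

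For large $j$ let $\rho_j=2^{-j}$ and
$$\vartheta_j=\inf\{t:X^1(t)\vee X^2(t)\le\rho_j\},\qquad E_j=\{\vartheta_j<\tau^1\wedge\tau^2\wedge T\}.$$
The events $E_j$ decrease, and all of them occur if $\tau^1=\tau^2\le T$.

On $E_j$, at time $\vartheta_j$, one node, say $1$, is at $\rho_j$ and the other is in $(0,\rho_j]$. Given $\mathcal F_{\vartheta_j}$, their later increments are time changes of independent Brownian motions $B^1,B^2$. During the next $\rho_j^2$ units of time, the clock of $B^2$ advances by at least $\rho_j^2$. Since $s^2\le r_j^2+r_j^2\Phi(s)/\Phi(r_j)$, the clock of $B^1$ advances by at most $(1+M)r_j^2\rho_j^2$.

Hence $E_{j+1}$ fails if $B^2$ reaches $-\rho_j$ by time $\rho_j^2$ and $B^1$ stays above $-\rho_j/2$ until time $(1+M)r_j^2\rho_j^2$. This has probability at least $c/r_j$. Therefore $\mathbb P(E_{j+1})\le(1-c/r_j)\mathbb P(E_j)$, and $\mathbb P(E_j)\to0$.

(ii) Now let $\rho_j=4^{-j}$. Stage $j$ starts with all nodes in $[\rho_j/2,2\rho_j]$. Each node receives volatility $r_j$ until it reaches the target $\rho_{j+1}$, and volatility $1$ afterwards. The stage fails as soon as it has lasted $\rho_j^2$, or a node that has reached the target has moved away from it by $\rho_{j+1}/2$. After a failure we use volatility $1$ forever. Otherwise the stage ends when the last node reaches the target, and stage $j+1$ begins.

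Let $H_i$ be the time node $i$ would need to reach the target, and $N_i$ the time it would then need to move by $\rho_{j+1}/2$. Given the past, these $2n$ variables are independent, and
$$\mathbb P(H_i\ge t)\le\frac{2\rho_j}{r_j\sqrt t},\qquad \mathbb E N_i^{-1/2}=\frac C{\rho_j}.$$
Failure requires $H_l\ge\rho_j^2\wedge N_i$ for some $i,l$. It therefore has probability at most $Cn^2/r_j$.

Choose $j_0$ so that
$$\rho_{j_0}<\min_ix_i,\qquad \sum_{j\ge j_0}\rho_j^2<T/2,\qquad \sum_{j\ge j_0}Cn^2/r_j<\eta/2 .$$
Begin with a preliminary stage of the same kind, with target $\rho_{j_0}$ and time limit $T/2$. Take its volatility $R$ so large that it fails with probability less than $\eta/2$. Then run stages $j_0,j_0+1,\dots$

On every path, $\int_0^T\Phi(\sigma^i)\,dt\le T\Phi(R)+\sum_j4^j\rho_j^2<\infty$. In particular, $X$ is a continuous square-integrable martingale. If no stage fails, the stages accumulate at a time smaller than $T$. All nodes are positive before that time, and by continuity they all vanish at it. ∎

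## 3 The two-node problem

In this section $n=2$ and there is no horizon. The *rank policy* $(s_1,s_2)$ has no drift. It gives volatility $s_1$ to the node farther from zero and $s_2$ to the other. After the first default, the survivor keeps $s_1$. Set
$$\theta=\arctan\frac{s_1}{s_2},\qquad\nu=\frac\pi\theta>2,\qquad z=\frac{x_1\vee x_2}{s_1}+\mathrm i\,\frac{x_1\wedge x_2}{s_2},$$
so that $0<\arg z\le\theta$. Define
$$F_{s_1,s_2}(\varepsilon)=\frac1\theta\int_0^\infty\operatorname{erfc}\Big(\frac\kappa{\sqrt{2\varepsilon}}\Big)\operatorname{Im}\frac{z^2\kappa^{\nu-3}}{\kappa^\nu-z^\nu}\,d\kappa,\qquad\Psi(x)=-\operatorname{Im}z^{2-\nu}>0 .$$

**Theorem 3.1.** *For every system in $\mathcal S(r,0)$ and every $\varepsilon>0$,*
$$F_{1,r}(\varepsilon)\le\mathbb P(|\tau^1-\tau^2|\le\varepsilon)\le F_{r,1}(\varepsilon).$$
*The rank policies $(1,r)$ and $(r,1)$ attain these bounds for all $\varepsilon$. Moreover, with $\gamma=\nu/2-1$,*
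$$F_{s_1,s_2}(\varepsilon)\sim\frac{\Gamma(\gamma+\frac12)}{2\gamma\theta\sqrt\pi}\,\Psi(x)\,(2\varepsilon)^\gamma\qquad(\varepsilon\to0).$$

**Example 3.2.** For constant volatilities the probability has order $\varepsilon$. For $r=\sqrt3$, the two bounds have orders $\varepsilon^2$ and $\varepsilon^{1/2}$.

*Proof.* We prescribe the second derivative of the value function and integrate twice. A similar lifting is used for Bellman equations in [7]. On the sector $0\le\arg\xi\le\theta$ define $H$ by
$$H''(\xi)=\frac1{\theta(1-\xi^\nu)},\qquad H(\xi)=\int_\xi^\infty(\omega-\xi)H''(\omega)\,d\omega .$$
At infinity, $H=O(|\xi|^{2-\nu})$ and $H'=O(|\xi|^{1-\nu})$. The only singularity of $H''$ is a simple pole at $1$, with residue $-1/\pi$. Thus $H$ is bounded and continuous on the closed sector. It is real on $[1,\infty)$, and $\operatorname{Im}H'=-1$ on $(0,1)$. Hence $\operatorname{Im}H(\xi)=(1-\xi)^+$ for $\xi\ge0$. Also, $\operatorname{Im}H''\ge0$ in the sector, with equality when $\arg\xi=\theta$.

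For $\kappa>0$ put $u(x)=u_\kappa(x)=\kappa\operatorname{Im}H(z/\kappa)$. In the region $x_1\ge x_2>0$,
$$s_1^2u_{11}=-s_2^2u_{22}=\kappa^{-1}\operatorname{Im}H''(z/\kappa)\ge0. \tag{3.1}$$
On the diagonal, the one-sided derivatives $u_{11}$ and $u_{22}$ vanish. So $u_1-u_2$ is constant along the diagonal, and the constant is zero by the decay at infinity. The symmetric function $u$ is therefore $C^2$ in the open quadrant.

By (3.1), $\mathcal A_\sigma u=0$ under the rank policy. For arbitrary $\sigma\in[1,r]^2$, we have $\mathcal A_\sigma u\le0$ if $(s_1,s_2)=(r,1)$, and $\mathcal A_\sigma u\ge0$ if $(s_1,s_2)=(1,r)$.

The time $\zeta=\tau^1\wedge\tau^2$ is finite. Let $S=X^1(\zeta)+X^2(\zeta)$ be the position of the survivor. Itô's formula and bounded convergence give
$$\mathbb E(\kappa-S/s_1)^+\le u_\kappa(x)\ \text{ for }(r,1),\qquad\mathbb E(\kappa-S/s_1)^+\ge u_\kappa(x)\ \text{ for }(1,r), \tag{3.2}$$
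with equality under the corresponding rank policy. Since $u_\kappa(x)=o(\kappa)$ as $\kappa\to0$, under that policy $S/s_1$ has no atom at $0$. Its density is
$$\partial_\kappa^2u_\kappa(x)=\kappa^{-3}\operatorname{Im}\big(z^2H''(z/\kappa)\big)=\frac1\theta\operatorname{Im}\frac{z^2\kappa^{\nu-3}}{\kappa^\nu-z^\nu}.$$

Let $\phi(s)=\operatorname{erfc}(s/\sqrt{2\varepsilon})$. The clock of the survivor runs at a rate in $[1,r^2]$, so
$$\phi(S)\le\mathbb P\big(|\tau^1-\tau^2|\le\varepsilon\mid\mathcal F_\zeta\big)\le\phi(S/r).$$
Under a rank policy the middle term equals $\phi(S/s_1)$. Now $\phi(s)=\int_0^\infty(\kappa-s)^+\phi''(\kappa)\,d\kappa$ with $\phi''\ge0$. Integrating (3.2) against $\phi''$ proves the two bounds and their attainment.

Finally, the density is $O(\kappa^{\nu-3})$ on $(0,\infty)$ and is equivalent to $\theta^{-1}\Psi(x)\kappa^{\nu-3}$ at $0$. Dominated convergence gives the asymptotic formula. ∎

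For later use take $(s_1,s_2)=(r,1)$, so that $\gamma=\frac{\pi}{2\arctan r}-1\in(0,1]$. The argument following (3.1) applies to $\Psi$ as well, because the second derivative of $-z^{2-\nu}$ has imaginary part $(\nu-1)(\nu-2)|z|^{-\nu}\sin(\nu\arg z)$. Thus $\Psi$ is $C^2$ in the open quadrant, vanishes on the two open half-axes, and is homogeneous of degree $-2\gamma$. It satisfies
$$\mathcal A_\sigma\Psi\le0\ \ (\sigma\in[1,r]^2),\qquad|\nabla\Psi|\asymp|x|^{-2\gamma-1},\qquad|\nabla\Psi|\ge c\,\Psi^{1+1/(2\gamma)}, \tag{3.3}$$
and $\mathcal A_\sigma\Psi=0$ under the rank policy.

## 4 Clusters of defaults

For $2\le k\le n$, let $P_k(\varepsilon)$ be the supremum over $\mathcal S(r,K)$ of the probability that some $k$ nodes default within a subinterval of $[0,T]$ of length at most $\varepsilon$. Put
$$\underline\gamma_k=\liminf_{\varepsilon\to0}\frac{\log P_k(\varepsilon)}{\log\varepsilon},\qquad\overline\gamma_k=\limsup_{\varepsilon\to0}\frac{\log P_k(\varepsilon)}{\log\varepsilon}.$$

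Let $\Lambda(b,b')$ be the principal Dirichlet eigenvalue of $-\partial_y^2+y\partial_y$ on the interval $(b,b')$, with weight $e^{-y^2/2}$. As $a$ runs over $(0,\infty)$, $\Lambda(0,a)$ decreases continuously and strictly from $\infty$ to $1$. At the same time $\Lambda(a/r,\infty)$ increases from $1$ to $\infty$. So there are unique $a>0$ and $\beta>0$ with
$$\Lambda(0,a)=\Lambda(a/r,\infty)=2\beta+1. \tag{4.1}$$
A second constant $\delta=\delta(r)>0$ is defined in (4.6). We have $\beta=\delta=1$ for $r=1$, and $\beta,\delta<1$ for $r>1$.

**Theorem 4.1.** *Fix $r\ge1$ and $K\ge0$.*

*(i) With $\gamma=\frac\pi{2\arctan r}-1$, there are constants $c,C>0$, depending on $n,x,T,r,K$, such that*
$$c\,\varepsilon^\gamma\le P_2(\varepsilon)\le C\varepsilon^\gamma,\qquad0<\varepsilon\le1 .$$

*(ii) For $2\le k\le n$, we have $k\beta-1\le\underline\gamma_k\le\overline\gamma_k<k\beta$.*

*(iii) For every $\eta>0$ there is $k_0=k_0(r,\eta)$ such that, whenever $n\ge k\ge k_0$,*
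$$k\beta-\delta-\eta\le\underline\gamma_k\le\overline\gamma_k\le k\beta-\delta+\eta .$$

**Remark 4.2.** We shall see that, without drift, $k$ nodes default in a window fixed in advance with probability $O(\varepsilon^{k\beta})$. The controller does better by moving the window in response to the noise, and $\delta$ measures this gain. The proof builds barriers from a product of one-node profiles, evaluated at a deadline that depends on the state. It then averages the resulting error term by the perturbed test function method, cf. [6].

By a union bound it suffices to treat $n=k$. We write $O=(0,\infty)^k$ and $\zeta=\min_i\tau^i$. The Girsanov densities that remove the drift on $[0,T]$ have uniformly bounded moments of every order. By Hölder's inequality, it is therefore enough to prove lower bounds on $\underline\gamma_k$ for $K=0$.

### 4.1 Barriers and the case of pairs

**Lemma 4.3.** *Let $V\in W^{2,\infty}_{loc}(O)$ be positive, homogeneous of degree $-2\gamma<0$, and bounded on the unit sphere.*

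*(a) If $\mathcal A_\sigma V\le0$ a.e. for all $\sigma\in[1,r]^k$, then $\underline\gamma_k\ge\gamma$.*

*(b) Suppose that $V$ extends continuously by $0$ to $\partial O\setminus\{0\}$, and that $\mathcal A_{\sigma(x)}V\ge c|x|^{-2}V$ a.e. for a Borel map $\sigma:O\to[1,r]^k$. Then $P_k(\varepsilon)\ge c'\varepsilon^\gamma$ for $\varepsilon\le1$.*

*Proof.* (a) Let $K=0$ and $\rho>0$. Up to $\zeta$, the process $V(X+\rho\mathbf 1)$ is a positive supermartingale, with initial value bounded uniformly in $\rho$. It is at least $c\rho^{-2\gamma}$ when $X\in[0,\rho]^k$. Hence
$$\mathbb P(\zeta\le T,\ |X(\zeta)|\le\rho)\le C\rho^{2\gamma}. \tag{4.2}$$
Given $\mathcal F_\zeta$, the largest coordinate reaches zero within time $\varepsilon\le1$ with probability at most $Ce^{-c|X(\zeta)|^2/\varepsilon}$. This estimate also holds with bounded drift. Applying (4.2) with $\rho=j\sqrt\varepsilon$ and summing over $j\geq 1$ gives $P_k(\varepsilon)\le C\varepsilon^\gamma$.

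(b) Let $T_0=T/4$ and $\Xi(t,x)=(T_0-t)^\gamma V(x)-M$. Where $\Xi>0$, we have $|x|^2\le CM^{-1/\gamma}(T_0-t)$. So for $M$ large, $(\partial_t+\mathcal A_{\sigma(x)})\Xi\ge0$ on that set. By homogeneity there is a closed ball $B\subset O$ on which $\Xi(0,\cdot)\ge1$.

Use no drift, and use unit volatilities for a time $T/4$. With positive probability the state is then in $B$ and no default has occurred. Restart the clock and apply the feedback $\sigma$ until $\Xi=0$ or $|X|=\sqrt\varepsilon$, where $\varepsilon$ is small. One of these happens before time $T_0$ and before any default.

Up to that moment $\Xi(t,X)$ is a submartingale bounded by $C\varepsilon^{-\gamma}$. Hence the second alternative has conditional probability at least $c\varepsilon^\gamma$. From there, under unit volatilities, all nodes default within time $\varepsilon$ with probability at least $c$. Larger values of $\varepsilon$ are covered by monotonicity. ∎

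*Proof of Theorem 4.1(i).* Define $g$ by $g(0)=0$ and $g'(s)=\exp\big(N(1+s)^{-1/(2\gamma)}\big)$, so that $g(s)\asymp s$. By (3.3), for all admissible $\mu$ and $\sigma$,
$$(\mathcal A_\sigma+\mu\cdot\nabla)g(\Psi)\le g'(\Psi)\,|\nabla\Psi|\Big(2K-\frac N{4\gamma}(1+\Psi)^{-1-1/(2\gamma)}|\nabla\Psi|\Big).$$
For $N$ large, the right side is nonpositive when $|x|\le1$. When $|x|\ge1$, it is at most a constant $C$. Thus $g(\Psi(X+\rho\mathbf 1))+C(T-t)$ is a positive supermartingale up to $\zeta\wedge T$. This yields (4.2) in the presence of drift, and the upper bound follows as in Lemma 4.3(a).

For the lower bound use the rank policy $(r,1)$. Put $Q=(T_0-t)^\gamma\Psi$ and $\Xi=Q-M\sqrt Q$, with $M\ge1$. By (3.3), $|\nabla Q|^2\ge cQ^{2+1/\gamma}/(T_0-t)$. Where $\Xi>0$ we have $Q>M^2\geq 1$, and
$$(\partial_t+\mathcal A_\sigma)\Xi\ge\frac{-\gamma Q+cM\,Q^{1/2+1/\gamma}}{T_0-t}.$$
Since $\gamma\le1$, this is nonnegative for $M$ large. The proof of Lemma 4.3(b) now applies with this $\Xi$. ∎

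### 4.2 The one-node profile

From now on, constants depend only on $r$ unless stated otherwise. Let $\bar\sigma(y)=1$ for $y\le a$ and $\bar\sigma(y)=r$ for $y>a$. Write $D=\frac12y\,\partial_y$.

Let $v_1,v_2$ be positive eigenfunctions for the two problems in (4.1). Put
$$\psi(y)=-e^{-y^2/2}v_1(y)\ \text{ on }[0,a],\qquad\psi(y)=e^{-y^2/(2r^2)}v_2(y/r)\ \text{ on }[a,\infty),$$
and normalize $v_2$ so that $\psi$ is $C^1$. Then $\psi(0)=0$, $\psi$ has the sign of $y-a$ on $(0,\infty)$, and it has Gaussian decay. Away from $a$,
$$\tfrac12\bar\sigma^2\psi''+D\psi+(\beta+1)\psi=0 .$$

Define $f\in C^2[0,\infty)$ by $f''=2\psi/\bar\sigma^2$ and $f(\infty)=f'(\infty)=0$. The function $\psi+Df+\beta f$ is $C^1$, has zero second derivative away from $a$, and vanishes at infinity. It is therefore zero, that is,
$$\tfrac12\bar\sigma^2f''+Df+\beta f=0. \tag{4.3}$$
In particular $f(0)=0$. Since $f$ is strictly convex on $(a,\infty)$ and strictly concave on $(0,a)$, it is positive on $(0,\infty)$ and $f'(0)>0$.

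Near $0$, $f$ is analytic and odd. On $(a,\infty)$ it is a Gaussian times a parabolic cylinder function. It therefore has the asymptotic expansion $cy^{2\beta-1}e^{-y^2/(2r^2)}(1+c_1y^{-2}+\cdots)$, which may be differentiated term by term, see [18, §12.9].

Set $w=\psi/f=-\beta-Df/f$. Then $w(0)=-\beta-\frac12$, and $w$ is $C^1$ with bounded second derivative. As $y\to\infty$,
$$w=\frac{y^2}{2r^2}+O(1),\qquad w'=\frac y{r^2}+O(y^{-3}). \tag{4.4}$$

Let $p(y)=c\,f(y)^2\exp\int_0^y\xi\,\bar\sigma(\xi)^{-2}d\xi$, with $c$ chosen so that $m(dy)=p\,\bar\sigma^{-2}dy$ is a probability measure. Define
$$\mathcal Lg=\frac{\bar\sigma^2}{2p}(pg')'=\bar\sigma^2\Big(\frac12g''+\frac{f'}fg'\Big)+Dg .$$
The equations for $\psi$ and $f$ give $\mathcal Lw=-w$. Since $pw'$ vanishes at both ends, $m(w)=0$ and
$$pw'(y)=-2\int_0^yw\,dm=2\int_y^\infty w\,dm>0 .$$
We have $p\asymp y^2$ near $0$. Together with (4.4), this shows that on all of $(0,\infty)$
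$$w'\asymp y,\qquad Dw\asymp y^2,\qquad w+\beta+\tfrac12\asymp y^2. \tag{4.5}$$

Let $A=\frac12\bar\sigma^2(w')^2$. Integration by parts gives $m(A)=m(w^2)$. We define
$$\delta=\frac{m(w^2)}{m(Dw)},\qquad h=A-\delta\,Dw-(1-\delta)w. \tag{4.6}$$
Then $m(h)=0$, and $h$ is bounded by (4.4).

**Remark 4.4.** For $r=1$ we have $a=\sqrt3$, $\beta=1$ and $f\propto ye^{-y^2/2}$. Monotonicity in (4.1) gives $\beta<1$ for $r>1$. To compare $\delta$ with $1$, consider $w_2=\bar\sigma^2\psi''/(2f)=w^2-w-Dw$. It solves $\mathcal Lw_2=-2w_2$ away from $a$, and its derivative jumps by $-\frac12a^2(1-r^{-2})w'(a)$ at $a$. Integrating against $m$ gives
$$m(Dw)-m(w^2)=\tfrac18a^2(1-r^{-2})\,m(|w|).$$
So $\delta\le1$, with equality only for $r=1$.

### 4.3 Fixed and moving deadlines

*Proof that $\underline\gamma_k\ge k\beta-1$.* Let $K=0$; in this proof constants may depend on $k$, $x$ and $T$. By (4.3) and the sign of $f''$, the function $u(t,\xi)=t^{-\beta}f(\xi/\sqrt t)$ solves
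$$u_t=\max_{1\le s\le r}\tfrac12s^2u_{\xi\xi}.$$
Fix $t_0\ge0$. For $t\le t_0+\varepsilon$ consider
$$M^i(t)=u\big(t_0+2\varepsilon-t\wedge\tau^i,\ X^i(t\wedge\tau^i)+\sqrt\varepsilon\big).$$
These are positive supermartingales with zero cross-variations, so their product is a supermartingale. Since $y^{2\beta}f(y)$ is bounded, $M^i(0)\le C$. If $\tau^i\in[t_0,t_0+\varepsilon]$, then $M^i(t_0+\varepsilon)\ge c\varepsilon^{-\beta}$.

Hence all nodes default in this window with probability at most $C\varepsilon^{k\beta}$. Every cluster lies in one of $O(1/\varepsilon)$ fixed windows of length $2\varepsilon$, and the claim follows. ∎

We now let the deadline depend on the state. Fix $0\le\lambda\le\min(2,k\beta/2)$. By (4.5), for $x\in O$ there is a unique $t=t(x)>0$ such that
$$\sum_{i=1}^kw(y_i)=-\lambda,\qquad y_i=x_i/\sqrt t. \tag{4.7}$$
Write $\langle g\rangle=k^{-1}\sum_ig(y_i)$, and use the same notation for other averages over $i$. By (4.5) and (4.7), uniformly in $x$, $k$ and $\lambda$,
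$$\langle y^2\rangle\asymp1,\qquad\langle Dw\rangle\asymp1. \tag{4.8}$$
In particular $t\asymp|x|^2/k$. The function $\ell=\log t$ is locally $C^{1,1}$, and
$$\ell_i:=\partial_i\ell=\frac{w'(y_i)}{k\sqrt t\,\langle Dw\rangle},\qquad|\ell_i|\le\frac{Cy_i}{k\sqrt t}. \tag{4.9}$$
Each $y_i$ has nonzero gradient, so the sets $\{y_i=a\}$ are null. Second derivatives below are computed outside these sets.

Define
$$U(x)=t^{\lambda-k\beta}\prod_if(y_i).$$
This function is positive, homogeneous of degree $-2(k\beta-\lambda)$, and bounded on the unit sphere. It tends to zero at $\partial O\setminus\{0\}$. Equation (4.7) says that the expression defining $U$ is stationary in $t$. Hence
$$\partial_i\log U=\frac{f'(y_i)}{\sqrt t\,f(y_i)},\qquad\frac{t\,\partial_{ii}U}U=\frac{2w(y_i)}{\bar\sigma^2(y_i)}+\frac{w'(y_i)^2}{k\langle Dw\rangle}.$$

For $\sigma\in[1,r]^k$ put
$$\Delta_i=|\sigma_i^2-\bar\sigma^2(y_i)|,\qquad\mathcal E=\langle\Delta(1+y^2)\rangle\le C,\qquad\Theta=\frac{\langle A\rangle}{\langle Dw\rangle}.$$
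We have $(\sigma_i^2-\bar\sigma^2(y_i))w(y_i)=-\Delta_i|w(y_i)|$. Therefore
$$\frac{t\,\mathcal A_\sigma U}U\le\Theta-\lambda-\frac k{r^2}\langle\Delta|w|\rangle+C\mathcal E. \tag{4.10}$$
Equality holds for the feedback $\sigma_i=\bar\sigma(y_i)$, for which $\Delta=0$.

*Proof that $\overline\gamma_k<k\beta$.* By (4.5), $\Theta\ge c>0$. For small $\lambda>0$, Lemma 4.3(b) applies to $U$ with this feedback and gives $\overline\gamma_k\le k\beta-\lambda$. This completes the proof of Theorem 4.1(ii). ∎

### 4.4 The second-order term

It remains to replace $\Theta$ by $\delta$ in (4.10). By (4.6)–(4.8), there is $C_1$ such that
$$|\Theta-\delta|\le C_1\big(|\langle h\rangle|+1/k\big). \tag{4.11}$$
We shall multiply $U$ by a bounded factor that cancels $\langle h\rangle$. Put
$$\mathcal B_\sigma\phi=t\Big(\mathcal A_\sigma\phi+\sum_i\sigma_i^2\,\partial_i\log U\;\partial_i\phi\Big),$$
so that
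$$\frac{t\,\mathcal A_\sigma(Ue^\phi)}{Ue^\phi}=\frac{t\,\mathcal A_\sigma U}U+\mathcal B_\sigma\phi+\frac t2\sum_i\sigma_i^2(\partial_i\phi)^2. \tag{4.12}$$

**Lemma 4.5.** *Let $g\in C^1[0,\infty)$ be $C^2$ away from $a$, with $|g'(y)|\le Ny$ and $|g''|\le N$. Then $t|\nabla\langle g\rangle|^2\le CN^2/k$, and*
$$\mathcal B_\sigma\langle g\rangle=\Big\langle\sigma^2\Big(\frac12g''+\frac{f'}fg'\Big)\Big\rangle-\langle Dg\rangle\,\mathcal B_\sigma\ell+O(N/k), \tag{4.13}$$
*where $|\mathcal B_\sigma\ell|\le C$. Moreover,*
$$\mathcal B_\sigma\langle g\rangle=\langle\mathcal Lg\rangle+O\big(N(\mathcal E+1/k)\big). \tag{4.14}$$

*Proof.* Differentiation gives
$$\partial_i\langle g\rangle=\frac{g'(y_i)}{k\sqrt t}-\langle Dg\rangle\ell_i,$$
$$\partial_{ii}\langle g\rangle=\frac{g''(y_i)}{kt}-\frac{2(Dg)'(y_i)}{k\sqrt t}\,\ell_i+\langle D^2g\rangle\ell_i^2-\langle Dg\rangle\,\partial_{ii}\ell .$$
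Here $|(Dg)'|\le Ny$ and $|D^2g|\le Ny^2$. By (4.8) and (4.9), the gradient bound holds, and the two middle terms contribute $O(N/k)$ to $\mathcal B_\sigma\langle g\rangle$. This proves (4.13).

Since $|f'/f|\le C(y+1/y)$, the first term on the right of (4.13) equals $\langle\mathcal Lg-Dg\rangle+O(N\mathcal E)$. Now take $g=w$. The average $\langle w\rangle=-\lambda/k$ is constant in $x$, and $\mathcal Lw=-w$. Thus (4.13) gives
$$\mathcal B_\sigma\ell=-1+O(\mathcal E+1/k).$$
Substituting this back proves (4.14). ∎

**Lemma 4.6.** *For every $\eta>0$ there is a bounded function $\phi\in W^{2,\infty}_{loc}(O)$, homogeneous of degree $0$, such that for all $\sigma\in[1,r]^k$, almost everywhere,*
$$\mathcal B_\sigma\phi\le4\eta-|\langle h\rangle|+C_\eta(\mathcal E+1/k),\qquad t|\nabla\phi|^2\le C_\eta/k .$$
*The constant $C_\eta$ does not depend on $k$ or $\lambda$.*

*Proof.* Let $v$ be bounded, with $m(v)=0$. A solution of $\mathcal Lg=v$ is given by
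$$g'(y)=\frac2{p(y)}\int_0^yv\,dm=-\frac2{p(y)}\int_y^\infty v\,dm. \tag{4.15}$$
We have $m(0,y)\le Cyp(y)$ near zero, $m(y,\infty)\le Cp(y)/y$ near infinity, and $|p'/p|\le C(y+1/y)$. Hence
$$|g'|\le C\|v\|_\infty\frac y{1+y^2},\qquad|g''|\le C\|v\|_\infty. \tag{4.16}$$

Let $e^{s\mathcal L}$ be the symmetric Markov semigroup on $L^2(m)$ associated with the Dirichlet form $\frac12\int(g')^2p\,dy$ on its maximal domain. Only constants have zero energy, so $e^{s\mathcal L}g\to m(g)$ in $L^2(m)$. Testing against bounded Lipschitz functions with compactly supported derivative shows that every $g$ in the domain of the generator satisfies (4.15) with $v=\mathcal Lg$.

Choose $h_0\in C_c^\infty((0,\infty)\setminus\{a\})$ such that $h_1=|h-h_0|$ satisfies $m(h_1)\le\eta$. Then $|m(h_0)|\le\eta$. Put $g_s=e^{s\mathcal L}h_0$.

The functions $\mathcal Lh_0$ and $\mathcal L^2h_0$ are again smooth and compactly supported away from $a$. Therefore $g_s$ and $\mathcal Lg_s=e^{s\mathcal L}\mathcal Lh_0$ are bounded and obey bounds of the form (4.16), uniformly in $s$. In particular, both families are uniformly Lipschitz. It follows that $\partial_sg_s=\mathcal Lg_s$ pointwise, and that $g_s\to m(h_0)$ locally uniformly on $[0,\infty)$. By (4.8) and Chebyshev's inequality, there is $L$, independent of $x$, $k$ and $\lambda$, with
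$$|\langle g_L\rangle|\le2\eta .$$

Let $g^*$ solve $\mathcal Lg^*=m(h_1)-h_1$ as in (4.15). Put $R(\xi)=\sqrt{\eta^2+\xi^2}$ and
$$\phi=\langle g^*\rangle+\int_0^LR(\langle g_s\rangle)\,ds .$$
This function is bounded by (4.8) and (4.16). Lemma 4.5 gives the gradient bound. Together with the chain rule, it also gives, up to an error $O_\eta(\mathcal E+1/k)$,
$$\begin{aligned}\mathcal B_\sigma\phi&=m(h_1)-\langle h_1\rangle+\int_0^LR'(\langle g_s\rangle)\langle\mathcal Lg_s\rangle\,ds\\&=m(h_1)-\langle h_1\rangle+R(\langle g_L\rangle)-R(\langle h_0\rangle).\end{aligned}$$
The last expression is at most $4\eta-\langle h_1\rangle-|\langle h_0\rangle|\le4\eta-|\langle h\rangle|$. ∎

*Proof of Theorem 4.1(iii).* Let $\eta$ be small and $k$ large, so that the two values of $\lambda$ used below are admissible.

*Upper bound on $\overline\gamma_k$.* Take $\lambda=\delta-5C_1\eta$, the function $V=Ue^{-C_1\phi}$, and the feedback $\sigma_i=\bar\sigma(y_i)$. Then $\mathcal E=0$. By (4.10)–(4.12) and Lemma 4.6,
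$$\frac{t\,\mathcal A_\sigma V}V\ge\delta-\lambda-4C_1\eta-\frac{C_\eta}k=C_1\eta-\frac{C_\eta}k .$$
For $k$ large, Lemma 4.3(b) gives $\overline\gamma_k\le k\beta-\delta+5C_1\eta$.

*Lower bound on $\underline\gamma_k$.* Now $\sigma$ is arbitrary, and we must absorb $\mathcal E$. The negative term in (4.10) does this except near $y=a$, where $w$ vanishes. For small $\omega>0$ let $J=[a-\omega,a+\omega]$. Outside $J$ we have $|w|\ge c_\omega(1+y^2)$, so
$$\mathcal E\le C\langle\mathbf 1_J\rangle+C_\omega\langle\Delta|w|\rangle. \tag{4.17}$$

Choose a smooth function $\chi$ such that $\chi'$ is supported in $[a/2,2a]$ and
$$|\chi'|\le2\omega,\qquad|\chi''|\le C,\qquad\chi''\le-\mathbf 1_J+C\omega .$$
For instance, take $\chi'(y)=-b_0(y)\int_a^yb$. Here $b$ is smooth with $\mathbf 1_J\le b\le\mathbf 1_{[a-2\omega,a+2\omega]}$, and $b_0$ is a fixed cutoff equal to $1$ near $a$. By (4.13), for every $\sigma$,
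$$\mathcal B_\sigma\langle\chi\rangle\le-\tfrac12\langle\mathbf 1_J\rangle+C\omega+C/k. \tag{4.18}$$

Take $\lambda=\delta+6C_1\eta$ and $V=U\exp(C_1\phi+C_2\langle\chi\rangle)$. Combining (4.10)–(4.12), Lemma 4.6, (4.17) and (4.18), we obtain
$$\frac{t\,\mathcal A_\sigma V}V\le-2C_1\eta+\Big(C_\eta-\frac{C_2}2\Big)\langle\mathbf 1_J\rangle+CC_2\,\omega+\Big(C_{\eta,\omega}-\frac k{r^2}\Big)\langle\Delta|w|\rangle+\frac{C_{\eta,C_2}}k .$$
Here $C$ and $C_\eta$ do not depend on $\omega$. Choose first $C_2=2C_\eta$, then $\omega$ with $CC_2\omega\le C_1\eta$, and finally $k$ large. The right side is then nonpositive, and Lemma 4.3(a) gives $\underline\gamma_k\ge k\beta-\delta-6C_1\eta$.

In both cases the threshold for $k$ depends only on $r$ and $\eta$. Replacing $\eta$ by $\eta/(6C_1)$ completes the proof. ∎
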